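\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Cov}{\mathcal C}
\newcommand{\Nf}{N_{\mathrm{fail}}}
\newcommand{\bj}{\mathbf j}

\title{\Large\bf Sparse Helly Covers and Width-Independent Cut Bounds\\ for Benders Verification of ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many Helly cuts a Benders verifier needs. Consider a ReLU network with fixed input dimension $d$, a fixed number $L$ of hidden layers, $P$ neurons, and $K$ activation patterns reachable from an input box. Li et al.\ bound the number of infeasible iterations by $O(KP^{d+1})$ and by $O(P^{(L+1)d+1})$. We first prove a sparse Helly theorem: for any $n$ hyperplanes in $\R^d$, one list of $O(n^d)$ small infeasible subsystems detects every infeasible choice of open sides. For distinct hyperplanes, fewer than three subsystems per cell suffice, in every dimension. We then give a polynomial-time cut rule that selects from such lists, discards lower-dimensional patterns, and fixes the stable neurons of a context in one step. It needs $O(P^{Ld})$ iterations, which is optimal for context-guarded cuts. Independently of the width, it needs $O(K^{2-b^{1-L}})$ iterations, where $b=\lfloor d/2\rfloor+1$. For $d\le5$ at every depth, and for $L=1$ in every dimension, we construct networks showing that no choice of no-good cuts improves this exponent.
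\end{abstract}

\section{Introduction}

Exact verification of a ReLU network is a search over activation patterns, most of which no input realizes. Hybrid Benders methods \cite{franco,li} give this search to a binary master problem, which may run on Ising hardware, and test each proposal by linear programming. Every rejected proposal costs one master call and adds one constraint. The number $\Nf$ of rejections therefore governs both the number of hardware calls and the size of the master problem.

Li et al.\ \cite{li} bound $\Nf$ through Helly's theorem. Once the earlier layers are fixed, an infeasible choice in the next layer has a certificate with at most $\rho+1$ literals, where $\rho\le d$ is the rank of that layer. Counting all possible certificates gives $\Nf=O(KLP^{\rho+1})$, and $O(P^{(L+1)d+1})$ iterations for fixed $d$ and $L$ \cite[Theorem~2, Corollary~2]{li}. For comparison, the elementary decision-tree encoding describes any $K$ binary vectors by $KP$ clauses, which for generic networks is $O(P^{Ld+1})$.

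Helly's theorem controls the length of a certificate, but not how many certificates are needed. We show that their number is controlled by the number of faces of an activation region. That number is in turn bounded by a power of $K$, with an exponent that depends on depth and dimension. We make three contributions.
\begin{itemize}
\item \textbf{A Sparse Helly Theorem.} All infeasible strict sign vectors of $n$ affine functions of fixed rank $\rho\ge1$ on a convex domain are detected by $O(n^\rho)$ certificates. For distinct hyperplanes crossing the domain, the number is linear in the number of cells when the domain is an affine space or a fixed polytope (Theorem~\ref{thm:cover}). No general position is assumed.
\item \textbf{Width-Independent Iteration Bounds.} For box inputs and fixed $d$ and $L$, a full-dimensional activation region of depth $l$ has $O(K^{1-b^{-l}})$ faces, where $b=\lfloor d/2\rfloor+1$ (Theorem~\ref{thm:faces}). Helly cuts, with one extra cut per context for stable neurons, then give $O(\min\{P^{Ld},K^{2-b^{1-L}}\})$ iterations (Theorem~\ref{thm:upper}).
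\item \textbf{Lower Bounds.} The exponent of $K$ is optimal among all no-good cuts if $d\le5$ or $L=1$ (Theorem~\ref{thm:lowerK}). The exponent of $P$ is optimal among context-guarded cuts for all $d$ and $L$, and the selection rule of \cite{li} can lose a factor of $P$ (Theorem~\ref{thm:lowerP}).
\end{itemize}
Table~\ref{tab:summary} collects the bounds. Appendix~\ref{app:related} reviews related work and credits the techniques that we borrow.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Setting} & \textbf{Li et al.\ \cite{li}} & \textbf{Upper Bound} & \textbf{Lower Bound (Class of Cuts)}\\
\midrule
All $d,L$ & $O(P^{(L+1)d+1})$ & $O(P^{Ld})$ & matching (context-guarded)\\
$L=1$ or $d=1$ & $O(KP^{d+1})$ & $O(K)$ & matching (no-good)\\
$d=2,3$ & $O(KP^{d+1})$ & $O(K^{2-2^{1-L}})$ & matching (no-good)\\
$d=4,5$ & $O(KP^{d+1})$ & $O(K^{2-3^{1-L}})$ & matching (no-good)\\
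$d\ge6$ & $O(KP^{d+1})$ & $O(K^{2-b^{1-L}})$ & $\Omega(K^{2-3^{1-L}})$ (no-good)\\
\bottomrule
\end{tabular}
\caption{Worst-case $\Nf$ for box inputs and fixed $d,L$. The last two columns allow the fixing cuts \eqref{eq:fix}.}
\label{tab:summary}
\end{table}

\section{Benders Verification with No-Good Cuts}

The network has $L$ hidden ReLU layers of widths $n_1,\dots,n_L$, with $P=\sum_l n_l$, and an affine output. The input set $\X\subset\R^d$ is a full-dimensional box unless stated otherwise. Implied constants depend only on $d$ and $L$. We write $\phi(Q)$ for the number of nonempty faces of a polytope $Q$, including $Q$ itself, so $\phi(\X)=3^d$.

A \emph{pattern} is a vector $w\in\{0,1\}^P$. Its restriction to the first $l$ layers is a \emph{prefix}, or \emph{context}, of depth $l$. A prefix replaces each of its ReLUs by the identity or by zero. This turns the pre-activations up to layer $l+1$ into affine functions on $\R^d$.

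\begin{definition}[Reachable and Solid Prefixes]
The region $R_p$ of a prefix $p$ consists of the $x\in\X$ at which these affine functions are $\ge0$ for the active neurons of $p$ and $\le0$ for the inactive ones. The open region $R_p^\circ$ is defined with strict inequalities and the interior of $\X$, reading an identically zero function as the constant $-1$. The prefix is \emph{reachable} if $R_p\ne\varnothing$ and \emph{solid} if $R_p^\circ\neq\varnothing$. As in \cite{li}, $K$ is the number of reachable patterns.
\end{definition}

By induction on depth, $x\in R_p$ exactly when the true pre-activations at $x$ have the weak signs prescribed by $p$. For solid $p$, the region $R_p$ is the closure of $R_p^\circ$. The regions of the solid patterns cover $\X$, so an exact verifier need only evaluate these patterns. Our verifier does so, whereas that of \cite{li} evaluates all reachable patterns. The two notions agree for almost all biases, and our lower bounds hold under either convention.

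\begin{definition}[No-Good, Guarded and Helly Cuts]
A \emph{no-good cut} forbids one partial assignment. It is \emph{valid} if no solid pattern extends that assignment. It is \emph{context-guarded} if the assignment consists of a prefix $p$ and a set $S$ of literals of the next layer. It is a \emph{Helly cut} if, moreover, $p$ is solid and $S$ is a minimal set whose strict inequalities have no solution in $R_p^\circ$.
\end{definition}

\paragraph{Stable Neurons.}
A neuron of layer $l$ is \emph{stable} in a solid context $p$ of depth $l-1$ if it has constant sign on $R_p^\circ$. Each stable neuron gives a one-literal Helly cut. Together these are equivalent to the single \emph{fixing cut}
\begin{equation}\label{eq:fix}
\sum_{j\text{ stable in }p}\ell_j(w)\le n_l\,D_p(w).
\end{equation}
Here $\ell_j\in\{w_j,1-w_j\}$ indicates the impossible state of neuron $j$, and $D_p(w)$ is the Hamming distance from $p$ to the corresponding prefix of $w$. Without some such device, dead neurons alone would rule out any width-independent bound.

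\paragraph{The Verification Loop.}
We follow \cite[Algorithm~2]{li}. The master returns an arbitrary pattern that satisfies all cuts. If the pattern is solid, the margin is minimized over its region. This either yields a counterexample or leads to a cut excluding that pattern alone. Otherwise the iteration is a \emph{failure}, and a \emph{no-good verifier} excludes the pattern by one valid no-good cut or one fixing cut. On a robust instance the loop ends when no pattern is left. We write $\Nf$ for the number of failures and $T$ for the number of patterns processed.

\section{Sparse Helly Covers}

We first consider a single context. An \emph{arrangement} $(R,\A)$ consists of a nonempty, relatively open convex set $R$ and a finite family $\A$ of affine functions, none identically zero on $R$. Its \emph{rank} is the dimension of the image of $R$ under $x\mapsto(a(x))_{a\in\A}$. It is \emph{reduced} if every function takes both signs on $R$ and no two are proportional on $R$. A full or partial sign vector is \emph{feasible} if its strict inequalities have a solution in $R$. The solution sets of the feasible full sign vectors are the \emph{cells}, and $k(R,\A)$ is their number.

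\begin{definition}[Helly Cover]
A \emph{certificate} is an infeasible partial sign vector. A \emph{Helly cover} is a set of certificates such that every infeasible full sign vector extends at least one of them.
\end{definition}

Shrinking each certificate to a minimal one preserves a cover. In rank $\rho$, a minimal certificate has at most $\rho+1$ literals, by Helly's theorem applied in the image of $R$.

\paragraph{Deletion and Restriction.}
Let $(R,\A)$ be reduced, choose a \emph{pivot} $h\in\A$, and put $R^h=R\cap\{h=0\}$. We may multiply functions by nonzero constants, since this only renames literals. No member of $\A-h$ vanishes identically on $R^h$, so these members are of two kinds.
\begin{itemize}
\item Some have a constant nonzero sign on $R^h$. Scale them to be positive there and call their set $D$. Let $U\subseteq D$ be inclusion-minimal such that, within $R$, positivity of $U$ implies positivity of $D$.
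\item The others \emph{cross} $h$: they take both signs on $R^h$. Group them into $\delta=\delta(h)$ classes by proportionality on $R^h$. After scaling, a class has the form $a_i=a+\lambda_i h$ on $R$, with $\lambda_1<\dots<\lambda_m$. Let $\delta'$ count the classes with $m\ge2$, and let $\A^h$ contain the member $a_1$ of each class.
\end{itemize}
Both $(R,\A-h)$ and $(R^h,\A^h)$ are reduced. We define a set $\Cov(R,\A)$ recursively, starting from $\Cov(R,\varnothing)=\varnothing$. Consider the following partial sign vectors $\tau$ on $\A-h$:
\begin{enumerate}
\item[(a)] $a<0$, for each $a\in U$;
\item[(b)] $a_1>0>a_m$ and $a_1<0<a_m$, for each class with $m\ge2$;
\item[(c)] each member of $\Cov(R^h,\A^h)$.
\end{enumerate}
The solution set of each $\tau$ in $R$ is convex and misses $R^h$, so $h$ has constant sign on it. Appending the opposite literal of $h$ (either literal if the set is empty) gives a certificate $\hat\tau$. The set $\Cov(R,\A)$ consists of $\Cov(R,\A-h)$ and all these $\hat\tau$.

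\begin{lemma}[Deletion--Restriction for Covers]\label{lem:dr}
The set $\Cov(R,\A)$ is a Helly cover, and Algorithm~\ref{alg:select} is correct. Moreover,
\begin{align*}
|\Cov(R,\A)|&\le|\Cov(R,\A-h)|+|\Cov(R^h,\A^h)|+2\delta'+|U|,\\
k(R,\A)&=k(R,\A-h)+k(R^h,\A^h).
\end{align*}
\end{lemma}

\begin{algorithm}[h]
\caption{Sparse Helly Certificate Selection: $\textsc{Select}(R,\A,s)$}
\label{alg:select}
\begin{algorithmic}[1]\small
\Require A reduced arrangement $(R,\A)$ and a sign vector $s$ that is infeasible for it.
\Ensure A member of $\Cov(R,\A)$ that $s$ extends.
\State Choose $h$, $U$ and $\A^h$ by fixed rules that do not depend on $s$.
\State If $s$ is infeasible for $(R,\A-h)$, \Return $\textsc{Select}(R,\A-h,s)$.
\State If $s$ extends some $\tau$ of type (a) or (b), take it. Otherwise set $\tau\gets\textsc{Select}(R^h,\A^h,s)$.
\State \Return $\tau$ together with the literal $s_h$.
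\end{algorithmic}
\end{algorithm}

The functions in $U$ create no cells on $R^h$, so the recurrence for $k$ does not directly pay for them. A suitable pivot removes this difficulty.

\begin{lemma}[Most-Crossed Pivot]\label{lem:pivot}
Let $(R,\A)$ be reduced, and let the closure $\overline R$ be a polytope with $v$ vertices. If $h$ maximizes $\delta(h)$, then $|U|\le v(\delta(h)+1)$.
\end{lemma}

\begin{theorem}[Sparse Helly Theorem]\label{thm:cover}
Let $(R,\A)$ have $n$ functions, $k$ cells, and rank at most $\rho$, where $\rho\ge1$. Then it has a Helly cover of size
\begin{enumerate}
\item[(i)] at most $2\sum_{r=1}^{\rho}\binom nr$;
\item[(ii)] less than $3k$, if it is reduced and $R$ is an affine space;
\item[(iii)] less than $2\phi(\overline R)\,k$, if it is reduced and $\overline R$ is a polytope.
\end{enumerate}
If the data are rational and $R$ is given by linear constraints, a member of the cover extended by a given infeasible sign vector can be found in polynomial time.
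\end{theorem}

The proofs are in Appendix~\ref{app:cover}. Part (i) replaces the per-context count $\sum_{r=1}^{\rho+1}2^r\binom nr$ of \cite{li}.

\section{Iteration Complexity for Deep Networks}

\subsection{Output-Sensitive Upper Bounds}

\paragraph{Faces of Activation Regions.}
To apply Theorem~\ref{thm:cover}(iii) beyond the first layer, we must bound the complexity of a context. Recall that $b=\lfloor d/2\rfloor+1$.

\begin{theorem}[Output-Sensitive Face Bound]\label{thm:faces}
For a box input, every solid prefix $p$ of depth $l$ satisfies $\phi(R_p)=O(K^{1-b^{-l}})$.
\end{theorem}

\paragraph{The Sparse Helly Verifier.}
Given a failure $w$, let $p$ be its longest solid prefix and consider the next layer on $R_p^\circ$. If $w$ gives a stable neuron its impossible state, add the fixing cut. Otherwise, group the unstable neurons by proportionality, with a fixed representative for each group. If a neuron conflicts with its representative, add that two-literal Helly cut. In the remaining case, run Algorithm~\ref{alg:select} on the representatives with the most-crossed pivot. Shrink its output to a minimal certificate by a fixed rule and add the resulting Helly cut. For rational data, all of this takes polynomial time.

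\begin{theorem}[Width-Independent Iteration Bound]\label{thm:upper}
Fix $d$ and $L$. For every ReLU network on a box and every master, the sparse Helly verifier satisfies
\[
\Nf\le T=O\Big(\min\big\{P^{Ld},\ K^{2-b^{1-L}}\big\}\Big).
\]
For $L=1$ it satisfies $\Nf\le2(3^d+1)K$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

\subsection{Lower Bounds}

\begin{theorem}[Lower Bound in the Number of Patterns]\label{thm:lowerK}
Fix $d$ and $L$, and let $b'=\min\{b,3\}$. There are robust instances on a box, with $K$ arbitrarily large, on which every no-good verifier with every master has
\[
\Nf=\Omega\big(K^{2-(b')^{1-L}}\big).
\]
Hence the exponent of $K$ in Theorem~\ref{thm:upper} is optimal for no-good verifiers if $d\le5$ or $L=1$.
\end{theorem}

\begin{proof}[Proof Sketch]
Each layer truncates the vertices of one central region, creating many new vertices but few patterns. In the last layer, two neurons attached to different vertices can be active separately but not together. Each such pair needs its own cut. The full proof is in Appendix~\ref{app:lower}.
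\end{proof}

\begin{theorem}[Lower Bounds in the Network Size]\label{thm:lowerP}
Fix $d$ and $L$. There are robust instances on a box, with $P$ arbitrarily large, for which the following hold.
\begin{enumerate}
\item[(i)] Every no-good verifier that uses only context-guarded and fixing cuts has $\Nf=\Omega(P^{Ld})$ with every master. For $L=1$ this holds for every no-good verifier.
\item[(ii)] For a suitable neuron order and master, the deletion filter of \cite[Algorithm~1]{li} has $\Nf=\Omega(P^{Ld+1})$.
\end{enumerate}
\end{theorem}

\begin{remark}[Dependence on the Input Set]
Let $L=1$. Cutting off the $2^d$ corners of a box by pairwise disjoint caps gives $K=2^d+1$. Lemma~\ref{lem:isolated}, applied to the patterns with two active caps, gives $\Nf\ge\binom{2^d}{2}>(2^{d-1}-1)K$. So the best constant in the one-layer bound is $2^{\Theta(d)}$. A Euclidean ball with $d\ge2$ admits any number $P$ of disjoint caps, which gives $K=P+1$ and $\Nf\ge\binom P2$. Thus the linear bound for $\ell_\infty$ balls fails for $\ell_2$ balls.
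\end{remark}

\begin{remark}[Scope of the Bounds]
The lower bounds do not cover Farkas cuts or other inequalities with general coefficients. The upper bounds count master calls and do not bound the time needed to solve a master problem.
\end{remark}

\section{Conclusion}

For box inputs and fixed depth and dimension, the worst-case cost of optimally selected contextual Helly cuts is $\Theta(P^{Ld})$ iterations. When stable neurons are fixed together and $d\le5$, the cost in terms of reachable patterns is $\Theta(K^{2-b^{1-L}})$, whatever the width. For $d\ge6$ and $L\ge2$ we have not determined the exponent. It lies between $2-3^{1-L}$ and $2-b^{1-L}$.

\appendix

\section{Related Work}\label{app:related}

\subsection{Conflict Cuts in Optimization and Verification}
Codato and Fischetti \cite{cf} use minimal infeasible subsystems as Benders cuts, and the deletion filter that extracts them appears in \cite{cd}. Learned conflicts are also used in classical network verifiers \cite{ehlers,edwk}. Context-guarded Helly cuts, and the charging of each failure to its longest feasible prefix, are due to Li et al.\ \cite{li}. We keep both and change how the certificate is selected.

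\subsection{Circuits of Arrangements}
The Kirchberger theorem of \cite{hkk} bounds the length of certificates in complexes of oriented matroids. Knauer, Montejano, and Ram\'irez Alfons\'in \cite{kmr} ask how many signed circuits distinguish an oriented matroid from the other orientations of its matroid. This is the closest counting question that we know. A Helly cover has a different task, since it must exclude each infeasible sign vector directly. The grid with diagonal hyperplanes in Appendix~\ref{app:grid} comes from the proof of their Theorem~4.3.

\subsection{Borrowed Techniques}
The recurrence for cells in Lemma~\ref{lem:dr} is classical \cite{zas}. Our face bound combines Seidel's proof of the asymptotic upper bound theorem \cite{seidel}, random sampling in the manner of Clarkson and Shor \cite{cs}, and the reverse Sauer inequality \cite{br}. Lemma~\ref{lem:isolated} is a standard fooling-set argument, analogous to the hiding sets of \cite{kw}. The quartics in Lemma~\ref{lem:gadget} are those that define the facets of a cyclic polytope \cite{gale}, and the folding layers are from \cite{mont}.

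\section{Proofs for Sparse Helly Covers}\label{app:cover}

\begin{proof}[Proof of Lemma~\ref{lem:dr}]
We use induction on $|\A|$. The empty family has no infeasible sign vector. Let $s$ be infeasible. If its restriction to $\A-h$ is infeasible, induction applies. Otherwise that restriction defines a cell $C$. Since $C$ is relatively open and $s$ is infeasible, $h$ has the sign opposite to $s_h$ throughout $C$. In particular, $C$ misses $R^h$.

Suppose that $s$ extends no $\tau$ of type (a) or (b). Then $U$ is positive on $C$, so $s$ is positive on $D$. Also, $s$ is constant on each class, because every $a_i$ is a convex combination of $a_1$ and $a_m$. A point of $R^h$ with the signs of $s$ on $\A^h$ would therefore lie in $C$. Hence $s$ is infeasible for $(R^h,\A^h)$, and by induction it extends a $\tau$ of type (c).

In every case $s$ extends some $\tau$, whose solution set contains $C$. The literal appended to $\tau$ is thus $s_h$. This proves the cover property and the correctness of the algorithm. The size bound follows from the construction. Finally, $h$ splits exactly those cells of $\A-h$ that meet $R^h$, and these correspond bijectively to the cells of $(R^h,\A^h)$.
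\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
For $a\in U$, minimality gives a point of $R$ at which $a\le0$ and all of $U-a$ is positive. Move it towards a point of $R^h$, where all of $U$ is positive. This yields $x_a\in R$ with
\[
a(x_a)=0,\qquad a'(x_a)>0\quad\text{for all }a'\in U-a.
\]
Every $a\in U$ is negative at some vertex of $\overline R$. It thus suffices to prove $|U_o|\le\delta(h)+1$, where $U_o$ consists of the members of $U$ that are negative at a given vertex $o$. Fix $a\in U_o$, and choose $o'\in R$ so close to $o$ that all of $U_o$ is negative at $o'$.

Let $a'\in U_o-a$. On the open segment from $o'$ to $x_{a'}$, the function $a'$ is negative and $a$ has a zero. Since $a'(x_a)>0$, it follows that $a'$ crosses $a$.

Suppose that distinct $a',a''\in U_o-a$ lie in the same class with respect to $a$. Then $a''=\mu a'+\lambda a$ on $R$, and evaluation at $x_a$ gives $\mu>0$. Evaluation at $x_{a'}$ now gives $\lambda>0$, while evaluation at $x_{a''}$ gives $\lambda<0$. This is a contradiction, so $|U_o|-1\le\delta(a)\le\delta(h)$.
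\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
(i) This part holds for every pivot rule. Put $G_\rho(n)=2\sum_{r=1}^\rho\binom nr$, so that
\[
G_\rho(n)=G_\rho(n-1)+G_{\rho-1}(n-1)+2.
\]
We use induction on $n$. A function of constant sign can be deleted at the cost of one certificate. A function proportional to another can be deleted at the cost of two. So assume that the arrangement is reduced.

If $\rho=1$, every function is an affine function of $h$ on $R$. Then $\delta=0$ and $|U|\le2$, so the pivot costs at most two certificates. If $\rho\ge2$, the restriction has rank at most $\rho-1$, and $\delta+\delta'+|U|\le n-1$. The pivot then costs at most
\[
G_{\rho-1}(\delta)+2(n-1-\delta)\le G_{\rho-1}(n-1).
\]

(ii), (iii) Suppose that every pivot in the recursion satisfies $|U|\le\mu\delta+\nu$. Put $\gamma=\mu+\nu+2$ and
\[
\Psi(R,\A)=|\Cov(R,\A)|+(\mu+2)|\A|+\gamma.
\]
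Since $\delta'\le\delta=|\A^h|$, Lemma~\ref{lem:dr} gives $\Psi(R,\A)\le\Psi(R,\A-h)+\Psi(R^h,\A^h)$. The empty family has $\Psi=\gamma$ and $k=1$. Hence $|\Cov|<\Psi\le\gamma k$.

In (ii), every domain in the recursion is an affine space, and $D$ consists of the hyperplanes parallel to $h$. Choose $h$ outermost in its parallel class. Then $|U|\le1$, so we may take $\gamma=3$.

In (iii), every domain is the relative interior of a section $\overline R\cap F$, where $F$ is an affine space meeting $R$. A pivot occurs only if the section has positive dimension. A vertex $y$ of the section satisfies $\{y\}=G\cap F$, where $G$ is the smallest face of $\overline R$ containing $y$, and then $G\ne\overline R$. So the section has at most $\phi(\overline R)-1$ vertices. Lemma~\ref{lem:pivot} allows $\mu=\nu=\phi(\overline R)-1$, which gives $\gamma=2\phi(\overline R)$.

Algorithm~\ref{alg:select} makes at most one recursive call, on fewer functions. Each call needs polynomially many strict feasibility tests and proportionality tests on the original functions. These are solved by linear programming and linear algebra.
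\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Two Counting Lemmas}

A family $\mathcal F\subseteq\{0,1\}^P$ \emph{strongly shatters} a coordinate set $S$ if it contains a subcube whose free coordinates are $S$.

\begin{lemma}[Reverse Sauer Inequality \cite{br}]\label{lem:sauer}
A family $\mathcal F$ strongly shatters at most $|\mathcal F|$ sets.
\end{lemma}

\begin{proof}
Split $\mathcal F$ into $\mathcal F_0$ and $\mathcal F_1$ by the last coordinate, and let $S$ be strongly shattered. If $S$ omits that coordinate, one of the two parts strongly shatters $S$. Otherwise both parts strongly shatter the rest of $S$. The count for $\mathcal F$ is thus at most the sum of the counts for the two parts, and induction on $P$ applies.
\end{proof}

Affine functions are in \emph{general position} if every subfamily with a common zero has linearly independent gradients.

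\begin{lemma}[Face Growth in One Layer]\label{lem:growth}
Let a polytope $R\subset\R^d$ be given by \emph{old} inequalities, and let $Q\neq\varnothing$ be obtained by adding \emph{new} inequalities. Assume that all their defining functions together are in general position. For a set $I$ of new inequalities, let $Q_I$ be the part of $R$ that satisfies $I$. Suppose that at most $Z$ points occur as vertices of the polytopes $Q_I$, and that $\phi(R)\le\theta Z$ with $0<\theta\le1$. Then $\phi(Q)=O(\theta^{1/b}Z)$.
\end{lemma}

\begin{proof}
Each $Q_I$ is a simple $d$-polytope, and its faces are identified by their sets of tight inequalities. Include each new inequality in $I$ independently with probability $\pi$. Let $F_j(\pi)$ be the expected number of nonempty faces of $Q_I$ with at most $j$ tight new inequalities. Then $F_0(\pi)\le\theta Z$. A tight set remains the tight set of a face when new inequalities outside it are deleted. Subsampling therefore gives
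\begin{equation}\label{eq:mono}
F_j(\pi')\ge(\pi'/\pi)^jF_j(\pi)\qquad\text{for }0<\pi'\le\pi\le1.
\end{equation}

Fix a generic linear height function and an integer $j\ge1$. Let $y$ be a vertex of $Q_I$ with $e\le2j-1$ tight new inequalities. Relaxing them one at a time gives $e$ edges at $y$. At least $\lceil e/2\rceil$ of these edges go up, or at least that many go down. They span a face with at most $j-1$ tight new inequalities, of which $y$ is the lowest or highest vertex. So the expected number of such vertices is at most $2F_{j-1}(\pi)$.

Each of the at most $Z$ possible vertices lies on exactly $d$ of the hyperplanes. If at least $2j$ of these are new, it is a vertex of $Q_I$ with probability at most $\pi^{2j}$. Since each vertex lies in $2^d$ faces,
\begin{equation}\label{eq:seidel}
F_j(\pi)\le\mathbb E\,\phi(Q_I)\le2^d\big(2F_{j-1}(\pi)+\pi^{2j}Z\big).
\end{equation}
The last term can be omitted when $2j>d$.

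Put $\pi_0=0$ and $\pi_j=\theta^{1/(j(j+1))}$ for $j\ge1$. This sequence is nondecreasing. We claim that
\[
F_j(\pi)\le C_j\,\pi^j\theta^{1/(j+1)}Z\qquad\text{for }\pi_j\le\pi\le1,
\]
where $C_0=1$ and $C_j=2^d(2C_{j-1}+1)$. The case $j=0$ was noted above. For $j\ge1$ we have $\theta^{1/j}=\pi_j\theta^{1/(j+1)}$ and $\pi_j^j=\theta^{1/(j+1)}$. Hence \eqref{eq:seidel} and induction give the claim at $\pi=\pi_j$, and \eqref{eq:mono} extends it to larger $\pi$.

Finally, $2b>d$, so \eqref{eq:seidel} gives $\phi(Q)\le2^{d+1}F_{b-1}(1)\le2^{d+1}C_{b-1}\theta^{1/b}Z$.
\end{proof}

\subsection{Faces and Iterations}

\begin{proof}[Proof of Theorem~\ref{thm:faces}]
We first perturb the biases. For a fixed pattern, the gradients of the affine pre-activations do not depend on the biases. Their constant terms are a unitriangular linear function of the biases. So for almost all biases, the pre-activations of each pattern and the box constraints are in general position.

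Choose such biases very close to the given ones, in such a way that the identically zero pre-activations within $p$ become negative. Empty regions stay empty by compactness, so $K$ does not increase. The prefix $p$ stays solid. Each vertex of the perturbed $R_p$ is defined by $d$ constraints that are tight at one vertex of the original $R_p$. The new normal fan therefore refines the old one, and $\phi(R_p)$ does not decrease. We may thus assume general position.

Let $\X=R_0\supseteq\dots\supseteq R_l=R_p$ be the regions along $p$. We apply Lemma~\ref{lem:growth} to $R_{i-1}$ and $R_i$, with $Z=3^dK$. If a set of neurons vanishes at some $x\in\X$, their states at $x$ can be chosen freely while all other states are kept. The reachable patterns thus strongly shatter this set. By Lemma~\ref{lem:sauer}, there are at most $K$ such sets.

On $R_{i-1}$, the pre-activations of the first $i$ layers are fixed affine functions. Hence a vertex of any $Q_I$ is determined by the neurons of these layers that vanish there and by the smallest face of $\X$ containing it. The same holds for a face of $R_{i-1}$, using the first $i-1$ layers. Both counts are therefore at most $Z$.

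With $\theta_i=\phi(R_i)/Z$, we obtain $\theta_0=1/K$ and $\theta_i=O(\theta_{i-1}^{1/b})$. Thus $\theta_l=O(K^{-b^{-l}})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Charge each failure to its longest solid prefix $p$, of depth $l-1$ say. The master respects all earlier cuts, so no cut is generated twice. Apart from the fixing cut, which replaces the certificates of the stable neurons, the cuts charged to $p$ come from the cover built in Theorem~\ref{thm:cover}(i). So $p$ is charged at most $G_d(n_l)=O(P^d)$ times. Each solid prefix has at most $\sum_{r=0}^d\binom Pr$ solid extensions by one layer \cite{zas}. Summing over depths gives $T=O(P^{Ld})$.

Next, let $K_p$ be the number of reachable patterns that extend $p$. Let $q_p$ be the number of unstable neurons of layer $l$ in this context. Each of them vanishes somewhere in $R_p$. The patterns counted by $K_p$ therefore strongly shatter these $q_p$ singletons and the empty set, and Lemma~\ref{lem:sauer} gives $q_p+1\le K_p$. Layer $l$ also has at most $K_p$ cells in $R_p^\circ$. By Theorem~\ref{thm:cover}(iii), the charge to $p$ is at most
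\[
1+2q_p+2\phi(R_p)K_p\le2(\phi(R_p)+1)K_p.
\]
At each depth the numbers $K_p$ sum to at most $K$. Since $p$ has depth at most $L-1$, Theorem~\ref{thm:faces} gives $\Nf=O(K^{2-b^{1-L}})$. The same bound holds for $T\le K+\Nf$. For $L=1$, the only context is $\X$, which has $3^d$ faces.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

All networks below are given a constant positive margin, so the instances are robust.

\begin{lemma}[Isolated Conflicts]\label{lem:isolated}
Let $W$ be a set of unreachable patterns. Suppose that each $w\in W$ has a set $S_w$ of at least two neurons of layer $L$ such that
\begin{enumerate}
\item[(a)] flipping any one bit of $w$ in $S_w$ gives a solid pattern, and
\item[(b)] no other member of $W$ agrees with $w$ on $S_w$.
\end{enumerate}
Then a valid no-good cut excludes at most one member of $W$, and a fixing cut excludes none. Hence every no-good verifier has $\Nf\ge|W|$ on a robust instance.
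\end{lemma}

\begin{proof}
By (a), a valid no-good cut that excludes $w$ contains all literals of $w$ on $S_w$. By (b), it excludes no other member of $W$. A fixing cut is a conjunction of valid no-good cuts, each with at most one literal of layer $L$. Finally, the loop can end only when failures have excluded all of $W$.
\end{proof}

\subsection{Grid Networks}\label{app:grid}

\begin{proof}[Proof of Theorem~\ref{thm:lowerP}]
First let $L=1$ and $\X=[-2dm,2dm]^d$, and write $[m]=\{1,\dots,m\}$. Take the $2dm$ pre-activations
\[
x_i-j\quad(i\in[d],\ j\in[m]),\qquad c-\tfrac12-\textstyle\sum_ix_i\quad(c\in[dm]).
\]
They are in general position, so $K=O(m^d)$. Let $\bj\in[m]^d$ and $1\le c\le|\bj|$, where $|\bj|=\sum_ij_i$. The pattern $w(\bj,c)$ activates the neurons $x_i-j$ with $j\le j_i$ and the sum neurons of index at least $c$. Let $S(\bj,c)$ consist of the $d$ neurons $x_i-j_i$ and the sum neuron of index $c$. Their pre-activations add up to a negative constant, so $w(\bj,c)$ is unreachable. Moreover,
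\begin{equation}\label{eq:agree}
w(\bj',c')\text{ agrees with }w(\bj,c)\text{ on }S(\bj,c)\iff\bj\le\bj'\text{ and }c\ge c'.
\end{equation}

(i) Let $W$ consist of the $m^d$ patterns $w(\bj,|\bj|)$, with the sets $S(\bj,|\bj|)$. Condition (b) of Lemma~\ref{lem:isolated} follows from \eqref{eq:agree}. For (a), take a small $\eta>0$. The point $\bj+\eta\mathbf 1$ strictly realizes the flip of the sum neuron, and $\bj-\frac34e_i+\eta\mathbf 1$ strictly realizes the flip of $x_i-j_i$. Hence $\Nf\ge m^d$.

(ii) The deletion filter examines the literals in order and deletes a literal whenever the remaining system stays infeasible. For each $i$, order the neurons $x_i-j$ by increasing $j$. Order the sum neurons by decreasing index. We show that on $w(\bj,c)$ the filter returns $S=S(\bj,c)$.

While all of $S$ is present, every other literal is deleted when examined. So when $x_i\ge j_i$ is examined, it is the only remaining literal that bounds $x_i$ from below. Without it, the system is solved in $\X$ by $x_{i'}=j_{i'}+\frac12$ for $i'\ne i$ and $\sum_{i'}x_{i'}=c-1$. When the sum literal of $S$ is examined, it is the only remaining sum literal that gives an upper bound. Without it, $\bj+\frac12\mathbf 1$ is a solution. Thus all of $S$ is kept.

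Let the master propose the patterns $w(\bj,c)$ in nonincreasing order of $|\bj|-c$. By \eqref{eq:agree}, no earlier cut excludes a later proposal. This gives $\sum_{\bj}|\bj|=\Omega(m^{d+1})$ failures.

For general $L$, place $L-1$ folding layers in front of this layer. Each applies to every coordinate a sawtooth map with $m$ affine pieces, each piece mapping onto $[-2dm,2dm]$. This takes $m$ ReLUs per coordinate, so $P=(L+1)dm$. There are $m^{(L-1)d}$ solid contexts of depth $L-1$, and each is mapped affinely onto $\X$. A valid guarded cut for an earlier layer excludes no pattern with such a prefix. A guarded cut for layer $L$ acts in one context only. Both counts are therefore multiplied by $m^{(L-1)d}$.
\end{proof}

\subsection{Truncation Gadgets}

A \emph{gadget} is a finite family of affine functions $\beta_j$ on a full-dimensional simplex $\Sigma\subset\R^{d-1}$. We use three notions.
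\begin{itemize}
\item A binary vector $s$ is a \emph{threshold pattern} if there are $y\in\Sigma$ and $\vartheta\in\R$ with $\beta_j(y)\le\vartheta$ whenever $s_j=1$ and $\beta_j(y)\ge\vartheta$ whenever $s_j=0$.
\item A \emph{corner} is an interior point of $\Sigma$ at which exactly $d$ functions attain $\min_j\beta_j$ and these have affinely independent gradients.
\item A function is \emph{exposed} if it is the unique minimizer at some interior point. Every minimizer at a corner is exposed.
\end{itemize}

\begin{lemma}[Gadgets with Few Patterns]\label{lem:gadget}
For $d\in\{2,4\}$ and all large $\kappa$, there is a gadget with $O(\kappa)$ threshold patterns, $\Omega(\kappa^{1-1/b})$ corners, and $\Omega(\sqrt\kappa)$ exposed functions.
\end{lemma}

\begin{proof}
For $d=2$, let $t=\lfloor\sqrt\kappa\rfloor$, $\Sigma=[0,t+1]$, and $\beta_i(y)=i^2-2iy$ for $i\in[t]$. These values are strictly convex in $i$, so the ones of a threshold pattern form an interval. The points $i+\frac12$ with $i\in[t-1]$ are corners, and all $t$ functions are exposed.

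For $d=4$, let $t=\lfloor\kappa^{1/6}\rfloor\ge4$ and write $y=(u,y_2,y_3)$. For $i\in[t^2]$ and $j\in[t]$, put
\[
\beta_{ij}=\alpha_i+\epsilon\,q_i(j),\qquad\alpha_i=i^2-2iu,\qquad q_i(\zeta)=\zeta^4+y_3\zeta^3+y_2\zeta^2+\Lambda(u-i)\zeta.
\]
The functions with a common index $i$ form a \emph{cluster}. Let $B$ bound the absolute values of the coefficients of the $\binom{t-2}2$ polynomials
\begin{equation}\label{eq:quartic}
(\zeta-j)(\zeta-j-1)(\zeta-j')(\zeta-j'-1),\qquad j\ge1,\quad j+2\le j'\le t-1.
\end{equation}
Choose $\Sigma$ to contain $[0,t^2+1]\times[-B,B]^2$ in its interior. Then choose $\Lambda>10B$ so large that $q_i(1),\dots,q_i(t)$ is strictly monotone whenever $y\in\Sigma$ and $|u-i|\ge0.1$. Finally, choose $\epsilon>0$ with $|\epsilon q_i(j)|<0.1$ on $\Sigma$ for all $i,j$. Since $\alpha_{i'}-\alpha_i=(u-i')^2-(u-i)^2$, we have
\begin{equation}\label{eq:gap}
|u-i|<0.1\implies\alpha_{i'}>\alpha_i+0.8\quad\text{for all }i'\ne i.
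\end{equation}

\emph{Corners.} For each $i$ and each polynomial \eqref{eq:quartic}, there is an interior point $y$ at which $q_i$ differs from that polynomial by a constant. It has $|u-i|<0.1$, so by \eqref{eq:gap} the minimum is attained only in cluster $i$. The polynomial is positive at all integers other than its four roots, so exactly four functions attain the minimum. Their gradients are affinely independent by the Vandermonde determinant. This gives $t^2\binom{t-2}{2}=\Omega(\kappa^{2/3})$ corners. Each of the $t^3$ functions is a minimizer at one of them.

\emph{Patterns.} Fix a threshold pattern with witnesses $y$ and $\vartheta$. The set $J=\{i:\alpha_i<\vartheta+0.1\}$ is an interval, and the clusters outside $J$ contain only zeros. If $i-1,i+1\in J$, then $\alpha_i=\frac12(\alpha_{i-1}+\alpha_{i+1})-1<\vartheta-0.9$, so cluster $i$ contains only ones. Thus only the two end clusters of $J$ can be mixed.

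Suppose that a mixed cluster $i$ has $|u-i|<0.1$. Then $\alpha_i>\vartheta-0.1$, and by \eqref{eq:gap} all other clusters contain only zeros. Within cluster $i$, the pattern follows the weak signs of a nonzero quartic on $[t]$, which leaves $O(t^4)$ choices. This case gives $O(t^2\cdot t^4)$ patterns. Otherwise every mixed cluster is monotone. There are then $O(t^4)$ choices for $J$ and $O(t^2)$ for its end clusters. The total is $O(t^6)=O(\kappa)$.
\end{proof}

After adding a common constant, we may assume that $\beta_j\ge1$ on $\Sigma$. Let $v_1,\dots,v_d$ be the vertices of $\Sigma$, and define the linear forms $\hat\beta_j(\xi)=\sum_i\xi_i\beta_j(v_i)$. For nonzero $\xi\ge0$,
\begin{equation}\label{eq:hom}
\hat\beta_j(\xi)=|\xi|\,\beta_j(y(\xi))\ge|\xi|,\qquad\text{where }|\xi|=\sum_i\xi_i\text{ and }y(\xi)=\sum_i\frac{\xi_i}{|\xi|}v_i.
\end{equation}
The $d$ minimizers at a corner have equal positive values and affinely independent gradients. Their forms $\hat\beta_j$ are therefore linearly independent.

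\subsection{Iterated Truncation}

\begin{proof}[Proof of Theorem~\ref{thm:lowerK}]
A \emph{copy neuron} forwards an input coordinate or an earlier activation, shifted so that its pre-activation is positive on $\X$. Copy neurons create no patterns. For $d=1$, place $L-1$ layers of them in front of the one-layer grid network. The argument of Theorem~\ref{thm:lowerP}(i) gives $\Nf\ge m=\Omega(K)$. Unused input coordinates change neither the reachable nor the solid patterns. It thus remains to treat $d\in\{2,4\}$, where $b'=b$.

Let $\X=[0,1]^d$. With copy neurons, a pre-activation may be any affine function of the input and of all earlier activations. In particular, it may use $|z|=2\,\mathrm{ReLU}(z)-z$ for any earlier pre-activation $z$. We call the remaining neurons \emph{caps}.

\paragraph{The Invariant.}
Let $g_l$ be the sum of the activations of all caps in the first $l$ layers, and let $Q_l=\{x\in\X:g_l(x)=0\}$. This is the region of the prefix in which all caps are inactive, so it is a polytope. Its \emph{constraints} are $z\le0$ for each of these caps, together with $-x_i\le0$ and $x_i-1\le0$. Their left sides are continuous on $\X$ and affine on $Q_l$.

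We maintain a set $M_l$ of vertices of $Q_l$. At each of them exactly $d$ constraints are tight, and these have linearly independent gradients on $Q_l$. Let $M_0$ be the vertex set of $Q_0=\X$.

\paragraph{Construction of Layer $l$.}
Take a gadget from Lemma~\ref{lem:gadget} with a parameter $\kappa_l$ chosen below. For $o\in M_{l-1}$, let $c_1\le0,\dots,c_d\le0$ be the constraints that are tight at $o$, and put $\xi^o=(|c_1|,\dots,|c_d|)$. Choose pairwise disjoint open balls $B_o$ around the points $o$, so small that all other constraints of $Q_{l-1}$ are strict on $B_o\cap\X$. The caps of layer $l$ are
\[
z_{o,j}(x)=1-A\,\hat\beta_j(\xi^o(x))-A'g_{l-1}(x).
\]

On $Q_{l-1}$, the map $\xi^o$ is affine and injective, vanishes at $o$, and covers a neighborhood of $0$ in $\R^d_{\ge0}$. Choose $A$ so large that, for every $o$, the set $\{x\in Q_{l-1}:|\xi^o(x)|\le1/A\}$ lies in $B_o$ and is mapped onto $\{\xi\ge0:|\xi|\le1/A\}$. The compact set $\{x\in\X\setminus B_o:|\xi^o(x)|\le1/A\}$ then misses $Q_{l-1}$, so $g_{l-1}$ is bounded away from zero on it. By \eqref{eq:hom}, a large $A'$ gives
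\begin{equation}\label{eq:local}
z_{o,j}<0\quad\text{on }\X\setminus B_o.
\end{equation}

For $o\in M_{l-1}$ and a corner $y$, consider the point of $Q_{l-1}\cap B_o$ with $y(\xi^o)=y$ and $|\xi^o|=1/(A\min_j\beta_j(y))$. All coordinates of $\xi^o$ are positive there, so all old constraints are strict. Exactly $d$ new constraints are tight, their gradients are independent, and the other new constraints are strict. This point may therefore join $M_l$. We use $\Theta(\kappa_l^{1-1/b})$ corners for each $o$, so that
\begin{equation}\label{eq:M}
|M_l|=\Theta\big(|M_{l-1}|\,\kappa_l^{1-1/b}\big).
\end{equation}

\paragraph{Counting Patterns.}
Let $K_l$ be the number of reachable prefixes of depth $l$. Outside the balls, all new caps are inactive by \eqref{eq:local}. Within $B_o$, at most $2^d$ prefixes of depth $l-1$ occur, and among the new caps only the $z_{o,j}$ can be active. If $\xi^o\ne0$, their states form a threshold pattern with $\vartheta=(1-A'g_{l-1})/(A|\xi^o|)$. If $\xi^o=0$, then $g_{l-1}=0$ and they are all active. Hence
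\[
K_l\le K_{l-1}+O\big(|M_{l-1}|\,\kappa_l\big).
\]
Now take a large $Z$ and set $\kappa_l=Z^{b^{1-l}}$. By \eqref{eq:M}, $|M_l|=\Theta(Z^{1-b^{-l}})$. Thus $|M_{l-1}|\kappa_l=\Theta(Z)$ for every $l$, and $K=O(Z)$.

\paragraph{Counting Cuts.}
Let $w_0$ be the pattern with all copy neurons active and all caps inactive. Let $e_{o,j}$ be the unit vector of the cap $z_{o,j}$ in layer $L$. Suppose that $\beta_j$ is the unique minimizer at an interior point $y$. Take the point of $Q_{L-1}$ with $y(\xi^o)=y$ and with $|\xi^o|$ slightly below $1/(A\beta_j(y))$. It lies in the interior of $\X$, the cap $z_{o,j}$ is positive there, and all other caps are negative. So $w_0+e_{o,j}$ is solid. In particular, $K\to\infty$ as $Z\to\infty$.

Let $W$ consist of the patterns $w_0+e_{o,j}+e_{o',j'}$ with $o\ne o'$ and with $\beta_j,\beta_{j'}$ exposed. They are unreachable by \eqref{eq:local}. Lemma~\ref{lem:isolated} applies with $S_w$ equal to the two active caps, and gives
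\[
\Nf\ge\binom{|M_{L-1}|}{2}\cdot\Omega(\kappa_L)=\Omega\big(Z^{2-2b^{1-L}}\cdot Z^{b^{1-L}}\big)=\Omega\big(K^{2-b^{1-L}}\big).\qedhere
\]
\end{proof}

\end{document}
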